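# Embed First, Pay Later: The Sample Complexity of Recovering Many Latent Manifolds With and Without Feature Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based embedding methods see a dataset only through distances between its samples. Laplacian-based feature partitioning first splits the features into groups and then builds one graph per group. We ask how much this first step saves when the number $K$ of latent manifolds is large. Our model is noiseless: each feature group is a well-conditioned linear image of its own real-analytic manifold, possibly together with a shared manifold, and the $K$ manifolds have equal dimension. If the feature directions are well spread, a global minimizer of the partitioning objective at fixed perplexity recovers nearly all the manifolds from $N=O(\log K)$ samples. In contrast, once $N$ is a large multiple of $\log K$, any procedure that sees $k$ exact distances per sample, chosen by any rule, recovers almost none of them unless $k\log(eN/k)\gtrsim K$. It therefore needs $\Omega(K)$ samples given all distances, and $e^{\Omega(K)}$ samples given a graph of bounded degree. For independent, isometrically embedded spheres, the unweighted $k$-nearest-neighbor graph attains this trade-off up to constants, for $k$ between a large constant and $K$. Our guarantees are statistical and do not provide efficient algorithms.

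## 1. Introduction

A common way to visualize $N$ high-dimensional observations is to connect each one to its nearest neighbors and embed the resulting graph. Laplacian Eigenmaps, tSNE, and UMAP all follow this pattern. For data governed by many latent variables, Peterfreund et al. (2025) proposed to *partition first and embed later*. They divide the features into $K$ groups, learn a graph for each group, and embed every graph separately.

However, the groups could also be separated afterwards. A graph built from all the features reflects every latent variable, and several methods try to disentangle the variables from such a graph. Peterfreund et al. argue against this route because graph Laplacians converge slowly in high intrinsic dimension. That argument concerns particular estimators. It leaves open whether a better procedure could extract the same information from the same graph, or from the full distance matrix.

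This leads to the question we study: *how many samples does it take to recover $K$ latent manifolds if we partition first, and how many if we start from distances?* Table 1 summarizes our answer, which separates three regimes by exponential gaps.

*Table 1.* Sample sizes for recovering $K$ manifolds in the model of Section 3.2. The first row assumes well-spread features and fixed perplexity, and its necessary condition assumes groups of intrinsic dimension at least two. In the last two rows, necessity holds for $N\ge C\log K$, and sufficiency is proved for isometrically embedded independent spheres with $C\le k\le K$.

| Input | Necessary | Sufficient |
|---|---|---|
| Features, through the partitioning objective | $c\log K/\log\log K$ | $C\log K/\log\log K$ |
| All pairwise distances, any procedure | $cK$ | $CK$ |
| A weighted graph of out-degree $k$, any procedure | $k\,e^{cK/k-1}$ | $k\,e^{CK/k}$ |

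The main difficulty in the lower bound is that the edge weights are exact real numbers and the edges are chosen after seeing the data. Counting the bits in the graph therefore gives nothing. We show instead that each half of the manifolds acts as a smooth noise that hides the other half, simultaneously for all possible edge sets.

## 2. Related Work

The partitioning objective and the generative model are due to Peterfreund et al. (2025). The objective builds on the variational form of tSNE affinities (Van Assel et al., 2023). Peterfreund et al. analyze a regularized variant as $N$ and the number of features tend to infinity with $K$ fixed, and they identify the limiting minimizer for $K=2$. We analyze the original objective and allow $K$ to be exponentially large in $N$.

Another line of work starts from a single graph. Zhang et al. (2021) and He et al. (2023) factor the Laplacian of a product manifold, and Van der Maaten & Hinton (2012) fit several maps to one affinity matrix. Our lower bound covers every method with such an input. Separations of a similar flavor are known for other tasks. Ng (2004) proved a logarithmic versus linear gap between $\ell_1$-regularized and rotation-invariant classifiers. Arora & Risteski (2017) gave a discrete model in which representation learning succeeds while a neighborhood graph is uninformative.

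The closest lower bound is that of Mao & Zhang (2024). For Gaussian or spherical latent points, they use entropy counting to show that an *unweighted* graph of average degree $k$ cannot support consistent estimation of inner products in dimension $\gtrsim k\log(N/k)$. Spectral methods approach this threshold up to logarithmic factors or degree restrictions (Li & Schramm, 2023; Fernandez & Zhu, 2026). We take the scale $k\log(N/k)$ and the idea of counting graphs from this literature. In contrast to those works, we allow exact weights, general analytic manifolds, and partial dependence. Our lower bound also holds when the entire Gram matrix is known, because the target is the individual factors. Our matching upper bound has no logarithmic loss and applies at constant degree.

Finally, the case of all distances is related to independent component analysis, where estimating the mixing matrix takes a number of samples linear in the dimension (Auddy & Yuan, 2023). Our bound concerns the latent values of the observed samples rather than the mixing matrix.

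**Notations:** We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\Pi_V$ is the orthogonal projection onto $V$. Positive constants $c,C,C_0$ may change from line to line. Unless stated otherwise, they depend only on the latent measures introduced in Section 3.2.

## 3. Our Approach

Section 3.1 describes the two kinds of procedures that we compare. Section 3.2 introduces the data model and a common measure of success. The proofs for this section are in Appendix A.1.

### 3.1. Partitioning first and starting from distances

Fix a perplexity $\alpha\in[1,N-1]$ and set $n=(N-1)/\alpha$. A matrix $W\in[0,1]^{N\times N}$ is *admissible* if it has zero diagonal, its rows sum to one, and each row has entropy at least $\log\alpha$. The smoothness score of a sequence $w=(w_1,\dots,w_N)$ of scalars or vectors is
$$J(W,w)=\frac1N\sum_{i,j}W_{ij}\|w_i-w_j\|^2 .$$
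Let $y_a\in\mathbb R^N$ hold the values of feature $a$. Up to the factor $1/N$, the following is Problem 3.3 of Peterfreund et al. (2025).

**Problem 3.1.** *Over partitions $S_1,\dots,S_K$ of the features and admissible matrices $W^{(1)},\dots,W^{(K)}$, minimize*
$$G=\sum_{l=1}^K\sum_{a\in S_l}J(W^{(l)},y_a).$$

Next, let $\Delta_{ij}$ be the squared distance between samples $i$ and $j$, computed from all the features.

**Definition 3.2.** *Let $1\le k\le N-1$. A* degree-$k$ procedure *first selects a loopless directed graph $\hat E$ on $[N]$ with out-degrees at most $k$. The selection may depend arbitrarily on the data. The procedure then computes its output from $\hat E$ and $(\Delta_{ij})_{(i,j)\in\hat E}$ alone. Both steps are measurable, may be randomized, and may use full knowledge of the data distribution.*

For example, tSNE or UMAP on exact $k$-nearest neighbors with random initialization is a degree-$k$ procedure. The case $k=N-1$ includes all dense Gaussian-kernel methods. It also includes computing principal components from the centered Gram matrix and then partitioning them.

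### 3.2. Data model and recovery score

Fix a finite family of probability measures on $\mathbb R^d$, each with mean zero and $\mathbb E\|x\|^2=1$. Each has a smooth positive density on a compact, connected, real-analytic submanifold without boundary that lies in no affine hyperplane. All these manifolds have the same dimension $m\ge1$. Let $\mu_1,\dots,\mu_K$ be members of this family, with $K\ge2$.

To allow partial dependence, let $\mu_0$ have a smooth positive density on a compact smooth $m_0$-dimensional submanifold of $\mathbb R^{d_0}$. The independent case is $m_0=d_0=0$. Put $r=m+m_0$ and $\bar d=d+d_0$.

Draw all $x_i^{(s)}\sim\mu_s$ independently, for $i\in[N]$ and $0\le s\le K$. The $s$th feature group of sample $i$ is
$$P^{(s)}z_i^{(s)},\qquad z_i^{(s)}=\big(x_i^{(s)},x_i^{(0)}\big),\qquad s\in[K],$$
where $P^{(s)}\in\mathbb R^{D_s\times\bar d}$ is a fixed matrix with $\bar d$ singular values in $[1/2,2]$. We identify a feature with its row $a$ of $P^{(s)}$ and call $\|a\|^2$ its *energy*.

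We say that $P^{(s)}$ is *$(\eta,\theta)$-spread* if, for every unit vector $v$, the rows with $|\langle a,v\rangle|\le\theta\|a\|$ have total energy at most $\eta$. The Gaussian matrices used by Peterfreund et al. satisfy these conditions.

**Proposition 3.3.** *For every $\eta\in(0,1)$ there are $\theta\in(0,1)$ and $C$ with the following property. If each $P^{(s)}$ has independent $\mathcal N(0,1/D_s)$ entries and $D_s\ge C\log K$, then with probability at least $1-1/K$ all these matrices are $(\eta,\theta)$-spread and have singular values in $[1/2,2]$.*

We represent an embedding of the samples by the subspace of $\mathbb R^N$ spanned by its coordinates. Let $X^{(s)}\in\mathbb R^{N\times d}$ have rows $x_i^{(s)}$. The *recovery score* of a list of embeddings $V_1,\dots,V_L$ is
$$\operatorname{Rec}=\frac1{KN}\sum_{s=1}^K\max_{l\le L}\big\|\Pi_{V_l}X^{(s)}\big\|_F^2 .$$
This is the average variance of a latent manifold that its best embedding explains, and $\mathbb E\operatorname{Rec}\le1$. For a partition into $K$ parts, $\operatorname{Err}$ denotes the fraction of the total energy that is misassigned under the best matching of parts to groups.

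## 4. Analysis

We first determine how many manifolds Problem 3.1 can separate. We then bound all distance-based procedures and show that this bound is attained. The proofs are in Appendices A.2–A.4.

Given a partition, we embed part $l$ by the top $\bar d$ eigenvectors of $\sum_{a\in S_l}y_ay_a^T$.

**Theorem 4.1.** *There is a constant $C_0$ such that, for all $\eta,\theta\in(0,1)$, the following holds with some $C=C(\eta,\theta)$. Suppose that all $P^{(s)}$ are $(\eta,\theta)$-spread and $n\ge C$. Take any global minimizer of Problem 3.1.*

*(i) If $N\log n\ge C\log K$, then $\mathbb E\operatorname{Err}\le C_0\eta$ and $\mathbb E\operatorname{Rec}\ge1-C_0\eta$.*

*(ii) If $r\ge2$ and $N\log n\le\frac12\log K$, then $\mathbb E\operatorname{Err}\ge1-C_0\eta$.*

Our main result shows that distances support far fewer manifolds. It does not need the spread condition.

**Theorem 4.2.** *In the model of Section 3.2, every degree-$k$ procedure that returns $L$ subspaces of dimension at most $q$ satisfies*
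$$\mathbb E\operatorname{Rec}\le C\left(\frac{k\log(eN/k)}{K}+\frac{q+\log L}{N}\right).$$

The second term accounts for chance agreement between the list and the latent variables. When it is negligible, one weighted graph can reveal only $O(k\log(eN/k))$ of the manifolds. Combining the two theorems gives the separation.

**Corollary 4.3.** *For every $\delta\in(0,1)$ there is $\eta\in(0,1)$ such that, for every $\theta\in(0,1)$, the following holds with some $C=C(\delta,\theta)$. Suppose that all $P^{(s)}$ are $(\eta,\theta)$-spread and $N\ge C(\alpha+\log K)$. Then a global minimizer of Problem 3.1 gives $\mathbb E\operatorname{Rec}\ge1-\delta$. Every degree-$k$ procedure that returns $K$ subspaces of dimension at most $\bar d$ has $\mathbb E\operatorname{Rec}\le\delta$, unless both $N\ge K/C$ and $N\ge k\,e^{K/(Ck)-1}$.*

Finally, the trade-off between degree and sample size in Theorem 4.2 cannot be improved for this model.

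**Theorem 4.4.** *Let every $\mu_s$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge2$. Assume that there is no shared variable and that each $P^{(s)}$ has orthonormal columns. For every $\delta>0$ there is $C=C(\delta,d)\ge1$ such that, if*
$$C\le\log(N/k)\le K/C\qquad\text{and}\qquad k\log(N/k)\ge CK,$$
*then one can compute, from the unweighted directed $k$-nearest-neighbor graph alone, $K$ subspaces of dimension at most $d$ with $\mathbb E\operatorname{Rec}\ge1-\delta$.*

For $2C^2\le k\le K$, the choice $N=\lceil ke^{CK/k}\rceil$ meets these conditions. In particular, $k=K$ gives $N=O(K)$. In this example, the exponential cost of embedding first is therefore caused by bounded degree. A dense graph reduces the cost to linear, and no distance-based procedure reduces it further.

## 5. Discussion

In the model studied here, the advantage of partitioning first cannot be recovered by better processing of a single graph. The coordinate system carries information that the distances do not. This also bears on preprocessing. Replacing the features by principal components, as in Section 5.3 of Peterfreund et al. (2025), can help when the raw features are not separable. When they are separable, Theorem 4.2 shows that this step raises the sample requirement from $O(\log K)$ to $\Omega(K)$.

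Our results have several limitations. Theorem 4.1 assumes equal intrinsic dimensions and a known $K$, and it concerns global minimizers. Its part (ii) is a limit of this objective, not of all methods that use the features. Theorem 4.2 bounds an average, so it does not exclude the recovery of a few manifolds. We prove its sharpness only for spheres, using a nonconvex search. Efficient procedures at these sample sizes, and a version of Theorem 4.4 for general manifolds, are natural next steps.

## A. Proofs

*Proofs overview.*

1. **Appendix A.1** collects properties of the latent measures and proves Proposition 3.3.
2. **Appendix A.2** proves Theorem 4.1. Its main tool, Lemma A.4, shows that no admissible graph is much smoother than the intrinsic dimension allows.
3. **Appendix A.3** proves Theorem 4.2 and Corollary 4.3 from a bound on the joint density of distances (Lemma A.6).
4. **Appendix A.4** proves Theorem 4.4 by showing that the smoothest sphere-valued embeddings of the graph are its factors.

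Throughout, $R$ is a constant that bounds every $\|z_i^{(s)}\|$. Each group has energy between $\bar d/4$ and $4\bar d$. Features of zero energy affect nothing and are ignored.

### A.1. Preliminaries and proofs of Section 3

**Lemma A.1.** *There is $\gamma\in(0,1/4]$ such that the following hold for every $s\in[K]$, where $x,x'\sim\mu_s$ are independent.*

*(a) $|\hat\mu_s(\xi)|\le(1+\|\xi\|^2)^{-\gamma}$ for all $\xi$, where $\hat\mu_s(\xi)=\mathbb Ee^{\mathrm i\langle\xi,x\rangle}$.*

*(b) $\Pr(|\langle v,x\rangle-t|\le\rho)\le C\rho^\gamma$ for all unit vectors $v$, all $t$, and all $\rho>0$.*

*(c) $\mathbb E(1+u\|x-x'\|^2/4)^{-\gamma}\le(1+u)^{-c}$ for all $u\ge0$.*

*Proof.* A connected real-analytic submanifold that lies in no affine hyperplane has finite type. The Fourier transform of a smooth compactly supported density on such a manifold is $O(\|\xi\|^{-c})$ (Stein, 1993, Chapter VIII, §3.2, Theorem 2). Near zero we have $|\hat\mu_s(\xi)|\le1-c\|\xi\|^2$, because the covariance is nonsingular. Moreover, $|\hat\mu_s(\xi)|<1$ for $\xi\ne0$, since otherwise the connected support would lie in a hyperplane. By compactness of the intermediate range, $-\log|\hat\mu_s(\xi)|/\log(1+\|\xi\|^2)$ is bounded below by a positive constant. This proves (a).

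Esseen's inequality (Esseen, 1966) bounds the probability in (b) by $C\rho\int_{-1/\rho}^{1/\rho}|\hat\mu_s(uv)|\,du\le C\rho^{2\gamma}$. This proves (b) for $\rho\le1$, and the case $\rho>1$ is trivial.

The left side of (c) is continuous in $u$, is less than one for $u>0$, and has a negative derivative at zero. It is $O(u^{-\gamma})$, because $2\gamma<m$ implies $\mathbb E\|x-x'\|^{-2\gamma}<\infty$. The compactness argument used for (a) now gives (c). $\square$

**Lemma A.2.** *Let $X\in\mathbb R^{N\times d}$ have independent centered rows of norm at most $R$. If $\Pi$ is a fixed orthogonal projection of rank at most $q$, then $\mathbb E\exp(\|\Pi X\|_F^2/4R^2)\le2^{qd/2}$.*

*Proof.* Let $g$ be an independent standard Gaussian $N\times d$ matrix. The expectation equals $\mathbb E\exp(\langle\Pi g,X\rangle/\sqrt2R)$. Hoeffding's lemma, applied to each row, bounds it by $\mathbb E\exp(\|\Pi g\|_F^2/4)\le2^{qd/2}$. $\square$

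*Proof of Proposition 3.3.* Let $g\sim\mathcal N(0,I_{\bar d})$. Choose $\theta$ so that $\mathbb E[\|g\|^2\mathbf 1\{|g_1|\le2\theta\|g\|\}]\le\eta/2$. For a fixed unit vector $v$, Bernstein's inequality shows that the rows with $|\langle a,v\rangle|\le2\theta\|a\|$ have energy at most $\eta$, except with probability $e^{-cD_s}$. Here $c$ depends on $\eta$. If this holds on a $\theta$-net of the sphere, then $P^{(s)}$ is $(\eta,\theta)$-spread. Bernstein's inequality for the entries of $P^{(s)T}P^{(s)}$ gives the singular value bounds, except with probability $Ce^{-cD_s}$. A union bound over the net and over $s$ finishes the proof. $\square$

### A.2. Proof of Theorem 4.1

In this subsection, $C$ may depend on $\eta$ and $\theta$, while $C_0$ may not. Put $b=\lceil\alpha\rceil$.

**Lemma A.3.** *Let $\rho_i$ be the distance from $z_i^{(s)}$ to its $b$th nearest neighbor among the other $z_j^{(s)}$. Then $\mathbb E\rho_i^3\le C_0n^{-3/r}$.*

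*Proof.* For $\rho\le2R$, a ball of radius $\rho$ centered on the support has mass at least $c\rho^r$. When $c(N-1)\rho^r\ge2b$, the Chernoff bound gives $\Pr(\rho_i>\rho)\le\exp(-c(N-1)\rho^r/8)$. Since $N-1=n\alpha$, we get $\Pr(\rho_i>tn^{-1/r})\le e^{-ct^r}$ for all $t\ge C_0$. Integrating over $t$ proves the claim. $\square$

**Lemma A.4.** *Let $0<r_1<r_2$ and $B\ge1$. Let $w_1,\dots,w_N$ be i.i.d. random vectors such that every ball of radius $\rho$ has probability at most $B\rho^{r_2}$. If $n\ge n_0(r_1,r_2,B)$, then*
$$\Pr\big(J(W,w)\le Bn^{-2/r_1}\text{ for some admissible }W\big)\le n^{-cN},$$
*where $c>0$ depends only on $r_2/r_1$.*

*Proof.* Define $\kappa$ and $\varepsilon$ by $r_2/r_1=1+4\kappa$ and $1/(1-\varepsilon)=1+\kappa$. Set $\rho^2=2Bn^{-2/r_1}/\varepsilon$ and $I_i=\{j\ne i:\|w_i-w_j\|\le\rho\}$.

Suppose that such a $W$ exists. By Markov's inequality, applied twice, at least $N/2$ rows $i$ put mass at least $1-\varepsilon$ on $I_i$. Each row has Kullback–Leibler divergence at most $\log n$ from the uniform law on the other $N-1$ indices. For these rows, the data processing inequality gives
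$$\log n\ge(1-\varepsilon)\log\frac{N-1}{|I_i|}-\log2 .$$
Hence $|I_i|\ge\beta:=(N-1)(2n)^{-1-\kappa}$.

Let $T$ be a uniformly random subset of $[N]$. Each of these rows satisfies $i\notin T$ and $|I_i\cap T|\ge\beta/2$ with probability at least $1/4$. So for some $T$, at least $N/8$ indices $i\notin T$ have $|I_i\cap T|\ge\beta/2$.

Now fix $T$ and condition on $(w_j)_{j\in T}$. The events $|I_i\cap T|\ge\beta/2$, for $i\notin T$, are independent. By Markov's inequality, each has probability at most $2(N-1)B\rho^{r_2}/\beta\le B'n^{-3\kappa}$, where $B'=B'(r_1,r_2,B)$. A union bound over $T$ and over the set of indices gives
$$4^N(B'n^{-3\kappa})^{N/8}\le n^{-\kappa N/4}$$
for large $n$. $\square$

Fix a feasible solution of Problem 3.1 and a scale $h>0$. A feature $a\in S_l$ is *smooth* if $J(W^{(l)},y_a)\le h^2\|a\|^2$. The features that are not smooth have total energy at most $G/h^2$. Part $l$ *captures* group $s$ if the smooth features of group $s$ in $S_l$ have energy greater than $\eta$.

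**Lemma A.5.** *If $P^{(s)}$ is $(\eta,\theta)$-spread and part $l$ captures group $s$, then $J(W^{(l)},z^{(s)})\le\bar dh^2/\theta^2$.*

*Proof.* Let $M=\frac1N\sum_{i,j}W^{(l)}_{ij}(z_i^{(s)}-z_j^{(s)})(z_i^{(s)}-z_j^{(s)})^T$, and let $v$ be a top unit eigenvector of $M$. By the spread condition, some smooth feature $a\in S_l$ of group $s$ has $|\langle a,v\rangle|>\theta\|a\|$. Thus $\theta^2\|a\|^2\|M\|\le a^TMa\le h^2\|a\|^2$. Finally, $J(W^{(l)},z^{(s)})=\operatorname{tr}M\le\bar d\|M\|$. $\square$

*Proof of Theorem 4.1(i).*

**Step 1: most features are smooth.** Consider the true partition, with uniform weights on the $b$ nearest neighbors of each $z_i^{(s)}$. Lemma A.3 shows that the minimizer satisfies
$$\mathbb EG\le C_0Kn^{-2/r}.\tag{1}$$
Take $h^2=n^{-2/r}/\eta$, so that $1/n\le h\le1$ for large $n$. The features that are not smooth have expected energy at most $C_0\eta K$.

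Call a nonzero vector $a\in\mathbb R^{\bar d}$ *private* if its first $d$ coordinates have norm greater than $\theta\|a\|$. By the spread condition with $v=e_1$, the features that are not private have total energy at most $\eta K$.

**Step 2: a graph serves few groups.** Let $\Lambda=\lfloor r/\gamma\rfloor+1$, which does not depend on $\eta$ or $\theta$. Choose an $h$-net of the private unit vectors, consisting of at most $(3n)^{\bar d}$ such vectors. We apply Lemma A.4, with $r_1=r$ and a sufficiently large $B=B(\eta,\theta)$, to two families of sequences.

- The first family is $w_i=(z_i^{(s)},z_i^{(t)})$ for $s\ne t$. Here we can take $r_2=r+m$.
- The second is $w_i=(\langle v_j,z_i^{(s_j)}\rangle)_{j\le\Lambda}$, for distinct groups $s_j$ and net points $v_j$. Given $x_i^{(0)}$, the coordinates are independent, so Lemma A.1(b) allows $r_2=\Lambda\gamma>r$.

There are at most $K^2+K^\Lambda(3n)^{\Lambda\bar d}$ such sequences. Since $N\ge n\ge C$ and $N\log n\ge C\log K$, a union bound applies. With probability at least $1-\eta$, every one of them has score greater than $Bn^{-2/r}$ on every admissible graph.

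On this event, Lemma A.5 shows that each part captures at most one group. Moreover, each part contains smooth private features from fewer than $\Lambda$ groups. Otherwise, we could normalize one such feature from each of $\Lambda$ groups and replace it by its nearest net point. The resulting sequence would have score at most $\Lambda(2+8R^2)h^2\le Bn^{-2/r}$.

**Step 3: counting.** We remain on this event. Let $\mathcal E$ be the total energy of the features whose part does not capture their group. By Step 2, the smooth private ones contribute at most $\Lambda\eta$ per part. Hence
$$\mathcal E\le G/h^2+\eta K+\Lambda\eta K .$$
The number $u$ of uncaptured groups is at most $4\mathcal E/\bar d$. There are at most $K$ captures in total, so at most $u$ groups are captured more than once.

Match each group that is captured exactly once to its part, and extend this matching arbitrarily. The misassigned energy is at most $\mathcal E+4\bar du\le17\mathcal E$. Off the event we use $\operatorname{Err}\le1$. Taking expectations gives $\mathbb E\operatorname{Err}\le C_0\eta$.

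**Step 4: embedding.** Take the best matching. Suppose that group $s$ is matched to part $l$, and let $\mathcal E_s$ be the energy of their symmetric difference. Let $\Sigma$ and $\hat\Sigma$ be the sums of $y_ay_a^T$ over the group and over the part, respectively. Then
$$\|\hat\Sigma-\Sigma\|\le NR^2\mathcal E_s,\qquad\operatorname{rank}\Sigma\le\bar d,\qquad\Sigma\succeq\tfrac14X^{(s)}X^{(s)T}.$$
By Weyl's inequality, eigenvalue number $\bar d+1$ of $\hat\Sigma$ is at most $NR^2\mathcal E_s$. Hence $\|(I-\Pi_{V_l})\Sigma(I-\Pi_{V_l})\|\le2NR^2\mathcal E_s$, and
$$\|(I-\Pi_{V_l})X^{(s)}\|_F^2\le8\bar dNR^2\mathcal E_s .$$
The sum of the $\mathcal E_s$ is twice the misassigned energy. Since $\mathbb E\|X^{(s)}\|_F^2=N$, we obtain $\mathbb E\operatorname{Rec}\ge1-C_0\eta$. $\square$

*Proof of Theorem 4.1(ii).* We construct a solution that is too smooth to keep any typical group together.

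Fix a feature $a$ of group $s$, and put $u=y_a/\|a\|\in[-R,R]^N$. Let $\delta_i$ be the distance from $u_i$ to its $b$th nearest other entry, so that $\delta_i\le\rho_i$. After sorting the entries, $\delta_i\le u_{i+b}-u_i$ for $i\le N-b$. It follows that $\sum_i\delta_i\le4Rb$. By the Cauchy–Schwarz inequality,
$$\min_WJ(W,u)\le\frac1N\sum_i\delta_i^2\le\Big(\frac{4Rb}N\Big)^{1/2}\Big(\frac1N\sum_i\rho_i^3\Big)^{1/2}.$$
By Lemma A.3, the expectation is at most $C_0n^{-2/r_1}$, where $r_1=4r/(r+3)$. Since $r\ge2$, we have $1<r_1<r$.

Cover $[-R,R]^N$ by at most $n^{2N}\le K$ cubes of side $1/n$. Partition the features according to the cube that contains $y_a/\|a\|$. In each part, choose the normalized feature with the smallest optimal score, and use its optimal graph. Every normalized feature in the part then has score at most twice its own optimum plus $8/n^2$. Therefore the global minimizer satisfies $\mathbb EG\le C_0Kn^{-2/r_1}$.

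Now take $h^2=n^{-2/r_1}/\eta$. The features that are not smooth have expected energy at most $C_0\eta K$. By Lemma A.5 and Lemma A.4 with $r_2=r$, each group is captured with probability at most $n^{-cN}\le\eta$. Under any matching, the correctly assigned energy is at most
$$G/h^2+\eta K+4\bar d\cdot\#\{\text{captured groups}\}.$$
Its expectation is at most $C_0\eta K$, while the total energy is at least $K\bar d/4$. $\square$

### A.3. Proofs of Theorem 4.2 and Corollary 4.3

Throughout this subsection, we condition on the shared variables $x_1^{(0)},\dots,x_N^{(0)}$ and on the random seed of the procedure. All bounds are uniform in them. We expose one sample at a time, as Bubeck & Ganguly (2018) do for Wishart matrices, and then use a change of measure of Donsker–Varadhan type.

Fix $\mathcal H\subset[K]$ with $|\mathcal H|\ge K/3$, and write $x_i^{\mathcal H}=(x_i^{(s)})_{s\in\mathcal H}$.

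**Lemma A.6.** *Let $1\le k\le cK$, where $c$ is sufficiently small. For every $i$ and every $I\subset[N]\setminus\{i\}$ with $|I|\le2k$, there is a positive function $M_{i,I}$ of $(x_j^{\mathcal H})_{j\in I}$ with two properties.*

*(a) Given all variables except $x_i^{\mathcal H}$, the vector $(\Delta_{ij})_{j\in I}$ almost surely has a density bounded by $M_{i,I}$.*

*(b) $\mathbb EM_{i,I}\le(C/K)^{|I|/2}$.*

*Proof.* Put $M_{i,\emptyset}=1$. For nonempty $I$ and $t\in\mathbb R^I$, define
$$\varphi_s(t)=\mathbb E_{x\sim\mu_s}\exp\Big(\mathrm i\sum_{j\in I}t_j\big\|P^{(s)}\big((x,x_i^{(0)})-z_j^{(s)}\big)\big\|^2\Big),\qquad M_{i,I}=\frac1{(2\pi)^{|I|}}\int\prod_{s\in\mathcal H}|\varphi_s(t)|\,dt .$$
The integrand is the modulus of the conditional characteristic function of $(\Delta_{ij})_{j\in I}$. So (a) follows from (b) by Fourier inversion.

To prove (b), write $|\varphi_s(t)|^2$ as an expectation over two independent copies $x,x'$. Let $P_1$ consist of the first $d$ columns of $P^{(s)}$. In the difference of the two exponents, the only term that involves $x_j^{(s)}$ is
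$$-2\mathrm it_j\big\langle P_1^TP_1(x-x'),x_j^{(s)}\big\rangle .$$
We average over these independent variables. Using $P_1^TP_1\succeq I/4$, Lemma A.1(a), and $\prod_j(1+u_j)\ge1+\sum_ju_j$ for $u_j\ge0$, we get
$$\mathbb E|\varphi_s(t)|^2\le\mathbb E_{x,x'}\prod_{j\in I}\Big(1+\frac{t_j^2\|x-x'\|^2}4\Big)^{-\gamma}\le\mathbb E_{x,x'}\Big(1+\frac{\|t\|^2\|x-x'\|^2}4\Big)^{-\gamma}.$$
By Lemma A.1(c), this is at most $(1+\|t\|^2)^{-c}$.

The functions $\varphi_s$ are independent across $s$. Hence $\mathbb E\prod_{s\in\mathcal H}|\varphi_s(t)|\le(1+\|t\|^2)^{-\beta}$, where $\beta=c'K$ for a constant $c'>0$. If $k/K$ is small enough, then $\beta\ge|I|+2$, and
$$\int_{\mathbb R^{|I|}}(1+\|t\|^2)^{-\beta}dt=\pi^{|I|/2}\frac{\Gamma(\beta-|I|/2)}{\Gamma(\beta)}\le\Big(\frac{2\pi}\beta\Big)^{|I|/2}.$$
The last step uses $(\log\Gamma)'(u)\ge\log(u-1)$. $\square$

*Proof of Theorem 4.2.* Since $\operatorname{Rec}\le R^2$, the claim is trivial when $k>cK$. So assume $k\le cK$. Split $[K]$ into sets $\mathcal T$ and $\mathcal H$, each of size at least $K/3$. For a list $\mathcal V=(V_1,\dots,V_L)$, define
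$$\Psi(\mathcal V)=\sum_{s\in\mathcal T}\Big(\frac1{4R^2}\max_l\|\Pi_{V_l}X^{(s)}\|_F^2-\log\big(L2^{qd/2}\big)\Big).$$
By Lemma A.2 and the independence of the groups,
$$\mathbb Ee^{\Psi(\mathcal V)}\le1\quad\text{for every fixed list }\mathcal V.\tag{2}$$

**Step 1: a fixed graph.** Fix a loopless directed graph $E$ with out-degrees at most $k$, and let $\bar E$ be its underlying simple graph. Every subgraph of $\bar E$ has average degree at most $2k$. By repeatedly removing a vertex of minimum degree, we can order the vertices so that the set $I_i$ of earlier neighbors of each vertex $i$ has size at most $2k$.

Write $\Delta_E=(\Delta_e)_{e\in\bar E}$. Let $\mathcal V(E,t)$ be the output of the procedure on the graph $E$ with weights $t\in\mathbb R^{\bar E}$, extended arbitrarily to inputs that cannot occur. Define a probability density and a random variable by
$$f_E(t)=\prod_{e\in\bar E}\frac{e^{-|t_e-\mathbb E\Delta_e|/\sqrt K}}{2\sqrt K},\qquad Z_E=\frac{e^{\Psi(\mathcal V(E,\Delta_E))}f_E(\Delta_E)}{\prod_iM_{i,I_i}} .$$

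We claim that $\mathbb EZ_E\le1$. Condition on the groups in $\mathcal T$, and let $i$ be the last vertex in the order. The variable $x_i^{\mathcal H}$ enters $Z_E$ only through $(\Delta_{ij})_{j\in I_i}$. By Lemma A.6(a), averaging over it gives at most $M_{i,I_i}$ times the Lebesgue integral over these weights. This cancels the factor $M_{i,I_i}$ in the denominator.

The weights at $i$ are now integration variables, so the same argument applies to the preceding vertex. After treating all vertices, we average over the groups in $\mathcal T$ and apply (2):
$$\mathbb EZ_E\le\int\mathbb E\big[e^{\Psi(\mathcal V(E,t))}\big]f_E(t)\,dt\le1 .$$

**Step 2: the selected graph.** Put $\xi_e=|\Delta_e-\mathbb E\Delta_e|/\sqrt K$. Since $\sum_i|I_i|=|\bar E|$, every graph $E$ satisfies
$$\Psi(\mathcal V(E,\Delta_E))=\log Z_E+\sum_{e\in\bar E}(\log2+\xi_e)+\sum_i\log\big(K^{|I_i|/2}M_{i,I_i}\big).\tag{3}$$
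We bound the three terms uniformly in $E$.

First, there are at most $(eN/k)^{kN}$ graphs. By Step 1 and Jensen's inequality,
$$\mathbb E\log\Big(1+\sum_EZ_E\Big)\le CkN\log(eN/k).$$

Second, $\Delta_{ij}$ is a sum of $K$ independent bounded terms, so Hoeffding's lemma gives $\mathbb Ee^{\xi_{ij}}\le C$. For each $i$, the sum of the $k$ largest $\xi_{ij}$ is at most $k\log(k^{-1}\sum_{j\ne i}e^{\xi_{ij}})$. The expectation of this bound is at most $k\log(CN/k)$.

Third, Lemma A.6(b) and Jensen's inequality give, for each $i$,
$$\mathbb E\log\sum_{|I|\le2k}K^{|I|/2}M_{i,I}\le\log\big(C^k(eN/k)^{2k}\big).$$

Evaluating (3) at $E=\hat E$ now shows that the output satisfies $\mathbb E\Psi\le CkN\log(eN/k)$. By the definition of $\Psi$,
$$\sum_{s\in\mathcal T}\mathbb E\max_l\|\Pi_{V_l}X^{(s)}\|_F^2\le C\big(kN\log(eN/k)+K(q+\log L)\big).$$
Exchange $\mathcal T$ and $\mathcal H$, add the two bounds, and divide by $KN$. $\square$

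*Proof of Corollary 4.3.* Choose $\eta\le\delta/C_0$. For large $C$, the condition on $N$ implies the hypotheses of Theorem 4.1(i). It also makes the contribution of the second term in Theorem 4.2 at most $\delta/2$. Thus a degree-$k$ procedure with $\mathbb E\operatorname{Rec}>\delta$ must have $k\log(eN/k)\ge K/C$. Rearranging gives the second inequality for $N$, and $k\log(eN/k)\le N$ gives the first. $\square$

### A.4. Proof of Theorem 4.4

Put $p=k/(N-1)$ and $\ell=\log(1/p)$. It suffices to prove that $\mathbb E\operatorname{Rec}\to1$ along every sequence of parameters with
$$\ell\to\infty,\qquad\ell/K\to0,\qquad k\ell/K\to\infty .\tag{4}$$
Indeed, counterexamples for $C=1,2,\dots$ would form such a sequence. Since $N\ge k\ell$, we also have $N/K\to\infty$.

Let $x_i\in\mathbb R^{Kd}$ concatenate $x_i^{(1)},\dots,x_i^{(K)}$, so that $\Delta_{ij}=2K-2\langle x_i,x_j\rangle$. For independent copies $x,x'$, put $t_s=\langle x^{(s)},x'^{(s)}\rangle$. These variables are i.i.d. and continuous, with mean zero and variance $1/d$. Choose $\tau$ so that the event $\Omega=\{\sum_st_s\ge\tau\}$ has probability $p$, and put $\lambda=\mathbb E[t_1\mid\Omega]$.

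The next lemma adapts the entropy proof of the level-one inequality (Impagliazzo et al., 2014).

**Lemma A.7.** *Under (4), $\lambda\ge(1-o(1))\sqrt{2\ell/(dK)}$. The kernel*
$$F(x,x')=\mathbf 1\{\langle x,x'\rangle\ge\tau\}-p-p\lambda d\langle x,x'\rangle$$
*satisfies $\|F\|_{L^2}\le\sqrt p$, and its integral operator has norm $\|F\|_{\mathrm{op}}=o(p\lambda)$.*

*Proof.* The moderate deviation principle for bounded i.i.d. variables (Dembo & Zeitouni, 1998, Theorem 3.7.1) gives
$$\log\Pr\Big(\sum_st_s\ge u\Big)=-(1+o(1))\frac{du^2}{2K}\qquad\text{for }\sqrt K\ll u\ll K .$$
Hence $\tau\ge(1-o(1))\sqrt{2K\ell/d}$. The first claim follows from $\lambda\ge\tau/K$.

Let $g_j$ be the Gegenbauer polynomial of degree $j$ for the sphere, normalized by $g_j(1)=1$. Then $g_1(t)=t$ and $|g_j|\le1$ on $[-1,1]$. Also $\mathbb Eg_j(t_1)g_{j'}(t_1)=\mathbf 1\{j=j'\}/n_j$, where $n_j$ is the dimension of the spherical harmonics of degree $j$, and $n_j\ge d$ for $j\ge1$.

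By the Funk–Hecke formula in each factor, the indicator kernel acts on products of harmonics of degrees $\nu=(\nu_1,\dots,\nu_K)$ as the scalar $p\lambda_\nu$, where
$$\lambda_\nu=\mathbb E\Big[\prod_sg_{\nu_s}(t_s)\,\Big|\,\Omega\Big].$$
The kernel $F$ is obtained by removing the components with $\sum_s\nu_s\le1$. This gives $\|F\|_{L^2}^2\le p$. It remains to show that $\lambda_\nu=o(\sqrt{\ell/K})$, uniformly over all other $\nu$.

For any bounded $\zeta$, Jensen's inequality gives
$$\mathbb E[\zeta\mid\Omega]\le\ell+\log\mathbb Ee^\zeta .\tag{5}$$
For $j\ge1$, let $\bar g_{j,I}$ be the average of $g_j(t_s)$ over $s\in I$. Lemma A.2 gives $\mathbb E\exp(|I|\bar g_{j,I}^2/4)\le\sqrt2$. Therefore
$$\mathbb E[\bar g_{j,I}^2\mid\Omega]\le4(\ell+1)/|I|.\tag{6}$$
We distinguish three cases according to the number of nonzero entries of $\nu$.

*More than $K/2$ entries.* The eigenvalue has multiplicity at least $2^{K/2}$, so $2^{K/2}p^2\lambda_\nu^2\le p$. Thus $\lambda_\nu^2\le e^\ell2^{-K/2}=o(\ell/K)$.

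*Between $2$ and $K/2$ entries.* Pick two nonzero entries, with values $j$ and $j'$. Choose disjoint sets $I,I'$ of size $\lfloor K/4\rfloor$ outside the support of $\nu$. The $t_s$ are exchangeable given $\Omega$, so we may move these two entries to any positions in $I$ and $I'$ and average. Bounding the other factors by one and using (6), we get
$$|\lambda_\nu|\le\mathbb E\big[|\bar g_{j,I}\,\bar g_{j',I'}|\;\big|\;\Omega\big]=O(\ell/K).$$

*One entry, with value $j\ge2$.* Put $\sigma^2=\lambda^2+\lambda_\nu^2$. By (6) with $I=[K]$, we have $\sigma=o(1)$. Apply (5) to $\zeta=d\sum_s(\lambda t_s+\lambda_\nu g_j(t_s))$. Each of its $K$ independent summands is centered, is bounded by $2d\sigma$, and has variance at most $d\sigma^2$. Hence
$$Kd\sigma^2\le\ell+(1+o(1))Kd\sigma^2/2 .$$
So $\sigma^2\le(2+o(1))\ell/(dK)$. Subtracting the lower bound on $\lambda^2$ gives $\lambda_\nu^2=o(\ell/K)$. $\square$

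**Lemma A.8.** *For any bounded symmetric kernel $F$ and i.i.d. points $x_1,\dots,x_N$,*
$$\mathbb E\sup_{u\in[-1,1]^N}\Big|\sum_{i\ne j}u_iu_jF(x_i,x_j)\Big|\le4N^2\|F\|_{\mathrm{op}}+16N^{3/2}\|F\|_{L^2}.$$

*Proof.* Let $\epsilon_i$ be independent random signs. For any class of functions $f$, symmetrization and contraction (Ledoux & Talagrand, 1991) give
$$\mathbb E\sup_f\sum_i\big(|f(x_i)|-\mathbb E|f|\big)\le2\,\mathbb E\sup_f\sum_i\epsilon_if(x_i).\tag{7}$$

The sum over $i\ne j$ is four times the average, over all $I\subset[N]$, of the sum over $i\in I$ and $j\notin I$. Fix $I$ and put $f_u=\sum_{j\notin I}u_jF(\cdot,x_j)$. The restricted sum has absolute value at most $\sum_{i\in I}|f_u(x_i)|$. Applying (7) conditionally on $(x_j)_{j\notin I}$ gives
$$\mathbb E\sup_u\sum_{i\in I}|f_u(x_i)|\le N\,\mathbb E\sup_u\|f_u\|_{L^2}+2\sum_{j\notin I}\mathbb E\Big|\sum_{i\in I}\epsilon_iF(x_i,x_j)\Big| .$$
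The last term is at most $2N^{3/2}\|F\|_{L^2}$. By duality,
$$\sup_u\|f_u\|_{L^2}=\sup_{\|\phi\|_{L^2}\le1}\sum_{j\notin I}|(F\phi)(x_j)| .$$
A second application of (7) bounds the expectation of this quantity by $N\|F\|_{\mathrm{op}}+2\sqrt N\|F\|_{L^2}$. $\square$

The following lemma is a version, for products of spheres, of the theorem of Friedgut, Kalai, and Naor (2002).

**Lemma A.9.** *Let $B=(B_1,\dots,B_K)$ have $d\times d$ blocks. Suppose that $\|B\|_F^2=d+o(1)$ and $\mathbb E\big|\|Bx\|-1\big|=o(1)$. Then $B$ is within $o(1)$, in Frobenius norm, of a matrix with one orthogonal block and all other blocks zero.*

*Proof.* Hoeffding's inequality gives $\mathbb E\|Bx\|^8\le C$. Together with the hypothesis and the Cauchy–Schwarz inequality, this yields $\operatorname{Var}\|Bx\|^2=o(1)$.

Write $B_sB_s^T=w_sI+H_s$ with $\operatorname{tr}H_s=0$, so that $\sum_sw_s=1+o(1)$. The traceless part of $B_s^TB_s$ has the same Frobenius norm as $H_s$. Expanding $\|Bx\|^2$ into uncorrelated terms gives
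$$\operatorname{Var}\|Bx\|^2=\frac2{d(d+2)}\sum_s\|H_s\|_F^2+\frac2{d^2}\sum_{s\ne t}\|B_s^TB_t\|_F^2 .$$
Both sums are therefore $o(1)$. The second sum equals
$$\sum_{s\ne t}\big(dw_sw_t+\langle H_s,H_t\rangle\big)\ge d\sum_{s\ne t}w_sw_t-\sum_s\|H_s\|_F^2 .$$
It follows that $\sum_sw_s^2=1+o(1)$. Thus one $w_s$ equals $1+o(1)$ and the others sum to $o(1)$. For that index, $B_sB_s^T=I+o(1)$, and the polar decomposition completes the proof. $\square$

*Proof of Theorem 4.4.* Let $A$ be the adjacency matrix of the $k$-nearest-neighbor graph. For $U\in\mathbb R^{N\times d}$ with unit rows $u_i$, define
$$Q(U)=\sum_{i\ne j}(A_{ij}-p)\langle u_i,u_j\rangle .$$
For $l=1,\dots,K$, let $U_l$ maximize $Q$ subject to $\|U^TU_{l'}\|_F^2\le N^2/(2d)$ for all $l'<l$. If no matrix is feasible, choose $U_l$ arbitrarily. The procedure returns the column spaces of $U_1,\dots,U_K$.

**Step 1: approximating $Q$.** The $k$ nearest neighbors of $i$ and the set $\{j\ne i:\langle x_i,x_j\rangle\ge\tau\}$ are nested. By symmetry of the spheres, the size of the latter set is $\operatorname{Bin}(N-1,p)$. Their symmetric difference therefore has expected size at most $\sqrt k$.

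Let $X\in\mathbb R^{N\times Kd}$ have rows $x_i$. Replace $A_{ij}$ by the indicator, use Lemma A.7, and apply Lemma A.8 to each column of $U$. This gives
$$\mathbb E\sup_U\Big|\frac{Q(U)}{p\lambda N^2}-\frac d{N^2}\|X^TU\|_F^2\Big|\le\frac{dK}N+\frac C{\lambda\sqrt k}+o(1)=o(1),\tag{8}$$
where $dK/N$ accounts for the diagonal terms.

The vectors $\sqrt d\,x_i$ are independent, centered, and isotropic, with bounded sub-Gaussian norm. Their sample covariance is thus within $O(\sqrt{K/N})$ of the identity with probability tending to one (Vershynin, 2018, Theorem 4.6.1):
$$\Big\|\frac dNX^TX-I\Big\|=o(1).\tag{9}$$

Next, put $\phi(v)=|\|v\|-1|$. For a $1$-Lipschitz $\phi$, the vector contraction inequality (Maurer, 2016) states that $\mathbb E\sup_B\sum_i\epsilon_i\phi(Bx_i)\le\sqrt2\,\mathbb E\sup_B\sum_i\langle\boldsymbol\epsilon_i,Bx_i\rangle$, where the $\boldsymbol\epsilon_i$ are vectors of independent signs. With symmetrization, it gives
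$$\mathbb E\sup_{\|B\|_F^2\le2d}\Big(\mathbb E\phi(Bx)-\frac1N\sum_i\phi(Bx_i)\Big)\le4d\sqrt{K/N}.\tag{10}$$

This supremum is nonnegative. By Markov's inequality, with probability tending to one, the suprema in (8) and (10) and the norm in (9) are all bounded by a deterministic sequence tending to zero. We work on this event. All $o(1)$ terms below are uniform in $U$ and in the indices.

**Step 2: near-maximizers are factors.** Let $\Pi$ project onto the column space of $X$. By (8) and (9),
$$\frac{Q(U)}{p\lambda N^2}=1-\frac1N\|U-\Pi U\|_F^2+o(1).$$
In particular, every $X^{(s)}$ has normalized value $1+o(1)$.

Conversely, suppose that $U$ has normalized value at least $1-o(1)$, and write $\Pi U=XB^T$. Then (9) gives $\|B\|_F^2=d+o(1)$. Since $U$ has unit rows, $\frac1N\sum_i\phi(Bx_i)=o(1)$. By (10), $\mathbb E\phi(Bx)=o(1)$. Lemma A.9 and (9) now give
$$\|U-X^{(s)}O\|_F^2=o(N)\quad\text{for some }s\text{ and some orthogonal }O.\tag{11}$$

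**Step 3: every factor is found.** Suppose that $U$ and $U'$ satisfy (11) with indices $s$ and $s'$. By (9),
$$\frac d{N^2}\|U^TU'\|_F^2=\mathbf 1\{s=s'\}+o(1).$$
Assume inductively that $U_1,\dots,U_{l-1}$ satisfy (11) with distinct indices. Every unused $X^{(s)}$ is then feasible at stage $l$. So $U_l$ has normalized value at least $1-o(1)$ and satisfies (11). The constraints force its index to be new. The errors do not accumulate, because each stage is compared directly with a true factor.

After $K$ stages, each $X^{(s)}$ is within $o(\sqrt N)$, in Frobenius norm, of a matrix whose columns lie in one of the returned subspaces. Hence $\operatorname{Rec}\ge1-o(1)$ with probability tending to one. $\square$
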